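# Move a Little Weight: A Short Proof of Evidence Coverage for Residual Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with a small context budget should retrieve every fact it needs before retrieving any fact twice. Feng and Fan (2026) proved that their memory reader, MemPursuit, does so under a fact-cluster model. Their proof combines the Karush–Kuhn–Tucker (KKT) conditions of a simplex refit with a decomposition of the Gram matrix. We give a shorter proof that uses neither. One comparison inequality excludes distractors. It also shows that, if a repeated fact were selected, moving a little weight between two selected memories would improve an optimal refit. The proof keeps all the original constants and applies to every ridge coefficient $\lambda\ge0$. It further shows that refits with objective error below $M^2/8$ suffice, where $M$ is the coverage margin.

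## 1 Introduction

A long-term agent answers each query from a small selection of its stored memories. Ranking memories by query similarity alone can fill this selection with versions of a single fact. MemPursuit (Feng and Fan, 2026) instead fits a convex combination of the selected embeddings to the query, and then adds the memory best aligned with the residual. Its main guarantee concerns a query that needs $h$ well-separated facts: the first $h$ selections supply one memory for each.

The delicate part of this guarantee is excluding repeats. The residual discounts a selected memory according to its fitted weight, so a copy of a lightly weighted memory might still score well. Feng and Fan handle this by deriving the KKT system of the refit and obtaining a formula for the largest score in the selected set. They then decompose the Gram matrix and bound four kinds of scores separately. To our knowledge, theirs is the only previous proof.

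We argue from the opposite direction and never characterize the optimal weights. An uncovered fact outscores every heavily weighted memory by a clear margin. Hence, if a copy wins the selection, the memory it copies is lightly weighted and outscores a heavily weighted one. Moving weight from the heavy memory to the light one then improves the fit without increasing the ridge penalty, which is impossible after a refit. This paper contributes the following:

- **A short proof at full strength.** Coverage follows from one weighted sum of inner products and one expansion of a square. Appendix A.2 contains the whole proof, which needs no auxiliary lemma and no result from optimization theory.
- **Coverage under inexact refits.** Fixing the amount of weight moved gives an explicit error tolerance that does not depend on $\lambda$.

## 2 Preliminaries

### 2.1 Fitting weights, scoring memories

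Fix a query $q$, a finite candidate pool $\mathcal C$, and $\lambda\ge0$. The embeddings $f(q)$ and $f(m)$, $m\in\mathcal C$, are Euclidean unit vectors. For nonempty $S\subseteq\mathcal C$, let $\Delta(S)$ be the set of probability vectors on $\mathcal C$ that vanish outside $S$. An *exact refit* on $S$ is any minimizer $\boldsymbol\alpha\in\Delta(S)$ of

$$
F_\lambda(\boldsymbol\alpha)=\frac12\Big\|f(q)-\sum_{m\in\mathcal C}\alpha_mf(m)\Big\|^2+\frac\lambda2\|\boldsymbol\alpha\|^2 . \tag{1}
$$

For $S=\varnothing$, put $\boldsymbol\alpha=\mathbf 0$. The current weights determine a residual and a score for every memory, selected or not:

$$
\mathbf r=f(q)-\sum_{s\in S}\alpha_sf(s),\qquad U(m)=f(m)^\top\mathbf r . \tag{2}
$$

By the triangle inequality, $\|\mathbf r\|\le2$.

### 2.2 Memory selection as residual pursuit

MemPursuit starts from $S=\varnothing$. At each step it adds a memory in $\mathcal C\setminus S$ of maximum score, with ties broken arbitrarily, and then refits. Nothing is ever removed from $S$, even when its weight falls to zero. The context for budget $K$ consists of the first $K$ selections.

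## 3 The Transfer Argument

### 3.1 From weight transfer to evidence coverage

We prove the following result, which is Proposition 1 of Feng and Fan (2026).

**Proposition 1 (Redundancy avoidance and evidence coverage).** *Let the embeddings be unit vectors and the refits exact, with $\lambda\ge0$ fixed.*

*(i) Let $S\neq\varnothing$, $H_S=\operatorname{conv}\{f(s):s\in S\}$, and $\delta\ge0$. If $\operatorname{dist}(f(m),H_S)\le\delta$, then*

$$
U(m)\le\max_{s\in S}U(s)+\delta\|\mathbf r\| . \tag{3}
$$

*In particular, if some unselected memory scores above the right-hand side, the next selection has distance greater than $\delta$ from $H_S$.*

*(ii) Under Assumption A.1, in any run of at least $h$ steps, the first $h$ selections consist of one memory for each of the $h$ required facts and include no distractor. Every context with budget $K\ge h$ therefore contains all the required facts.*

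Part (i) follows directly from Cauchy–Schwarz, and the simplification concerns part (ii). Appendix A states the assumption and gives the proof. It then treats inexact refits and, for completeness, Feng and Fan's optimality certificate.

### 3.2 Comparison of the proofs

Table 1 lists the steps that change. We retain the original proof of part (i), the induction over selections, the pigeonhole bound on a largest weight, and the bound $2\varepsilon$ on score differences within a cluster.

**Table 1:** Ingredients of the two coverage proofs.

| Step | Feng and Fan (2026, Appendix B) | This paper |
|---|---|---|
| Using the refit | A separate lemma: Lagrangian, strict feasibility, KKT conditions, value of the equality multiplier, formula for the top selected score | One weight transfer (Eq. 7) |
| Using the cluster geometry | Gram decomposition with an error matrix, then four score bounds and two subtractions | One inequality (Eq. 5) |
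| First selection | Separate case | Covered by Eq. 5 |
| Outside results | KKT theorem, Cauchy–Schwarz | Cauchy–Schwarz |

## 4 Related Work

**Coverage for memory reading.** The algorithm, the fact-cluster model, and the statements of Proposition 1 and Theorem A.2 are due to Feng and Fan (2026). Their KKT lemma describes the scores of all selected memories at an exact optimum. Our proof needs only one improving move, and this is also why it tolerates inexact refits.

**From sparse recovery to clustered dictionaries.** Showing inductively that a correct atom outscores every incorrect one is the standard analysis of orthogonal matching pursuit (Tropp, 2004), and Cherfaoui et al. (2019) extend it to Frank–Wolfe. For dictionaries with near-duplicates, Fannjiang and Liao (2012) explicitly exclude atoms that are highly coherent with earlier selections. MemPursuit has no such rule, so the exclusion must be deduced from the refit.

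**Pairwise steps and transfers.** Moving weight between two atoms is the step of Mitchell et al. (1974) and of pairwise Frank–Wolfe (Lacoste-Julien and Jaggi, 2015). It is also a familiar elementary route to optimality conditions on a simplex. The principle that a transfer from a larger coordinate to a smaller one reduces dispersion goes back to Pigou and to Dalton (1920). We use these classical devices unchanged. Our observation is that a repeated selection supplies a pair of memories for which a transfer benefits the fit and the ridge term together.

## 5 Conclusion

Under the fact-cluster model, selecting a repeat before all facts are covered would expose an improvement to the previous refit. This gives a short proof of the full coverage guarantee and an error tolerance for the refit. The geometric assumptions are the same as before, and we do not address how often real embeddings satisfy them.

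## A Theoretical Analysis

### A.1 Fact-cluster model

The conditions below are those of Assumption B.1 in Feng and Fan (2026).

**Assumption A.1 (Fact clusters and coverage margin).** The pool $\mathcal C$ is partitioned into $h\ge2$ nonempty clusters $\mathcal C_1,\dots,\mathcal C_h$ and a possibly empty set $\mathcal D$ of distractors. Any member of $\mathcal C_\ell$ supplies the $\ell$-th required fact. Put $\mathcal R=\mathcal C\setminus\mathcal D$. There are parameters $0\le\rho<1$, $\varepsilon,\eta\ge0$, and $a_{\min}\le a_{\max}$ such that:

1. $\|f(m)-f(s)\|\le\varepsilon$ when $m$ and $s$ lie in the same cluster.
2. $|f(m)^\top f(s)-\rho|\le\eta$ when $m$ and $s$ lie in different clusters.
3. $a_{\min}\le f(q)^\top f(m)\le a_{\max}$ for $m\in\mathcal R$.
4. If $\mathcal D\ne\varnothing$, there is $\gamma>2\eta$ with $f(q)^\top f(d)\le a_{\min}-\gamma$ and $f(d)^\top f(m)\ge\rho-\eta$ for all $d\in\mathcal D$ and $m\in\mathcal R$.

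Finally, with $\Delta_a=a_{\max}-a_{\min}$,

$$
M:=\frac{1-\rho}{h-1}-\Delta_a-2\eta-2\varepsilon>0 . \tag{4}
$$

### A.2 Proof of Proposition 1

*Proof.* **Geometric redundancy.** Write $f(m)=\mathbf y+\mathbf z$ with $\mathbf y\in H_S$ and $\|\mathbf z\|\le\delta$. Then $\mathbf y^\top\mathbf r$ is a convex combination of the scores in $S$, and $\mathbf z^\top\mathbf r\le\delta\|\mathbf r\|$. This gives Eq. 3. If an unselected memory exceeds that bound, so does the next selection, which proves (i).

**One comparison.** For (ii), let $S$ consist of fewer than $h$ memories from distinct clusters, allowing $S=\varnothing$. Take $u$ in a cluster that $S$ misses. By induction, it suffices to show that $u$ strictly outscores every distractor and every member of a cluster that $S$ meets.

Let $v\in S\cup\mathcal D$ and $s\in S$. We have $f(u)^\top f(s)\le\rho+\eta$, while $f(v)^\top f(s)$ equals $1$ if $s=v$ and is at least $\rho-\eta$ otherwise. The weights are nonnegative, vanish outside $S$, and sum to at most one, so

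$$
\begin{aligned}
U(u)-U(v)&=f(q)^\top\big(f(u)-f(v)\big)+\sum_{s\in S}\alpha_s\big(f(v)-f(u)\big)^\top f(s)\\
&\ge f(q)^\top\big(f(u)-f(v)\big)+(1-\rho)\alpha_v-2\eta .
\end{aligned}\tag{5}
$$

For a distractor $v$, this is at least $\gamma-2\eta>0$, as required. Call $v\in S$ *heavy* if $\alpha_v\ge1/(h-1)$. Then Eq. 5 also gives

$$
U(u)-U(v)\ge M+2\varepsilon\qquad\text{for every heavy }v. \tag{6}
$$

**One transfer.** Suppose $m$ shares a cluster with some $s\in S$ and $U(m)\ge U(u)$. Since $\|f(m)-f(s)\|\le\varepsilon$ and $\|\mathbf r\|\le2$, we get $U(u)-U(s)\le2\varepsilon$. By Eq. 6, $s$ is not heavy. But some $j\in S$ is heavy, because at most $h-1$ weights sum to one. Thus $\alpha_j>\alpha_s$, and Eq. 6 gives $U(s)-U(j)\ge M$.

Move weight $\tau\in(0,\alpha_j-\alpha_s]$ from $j$ to $s$. The weights stay in $\Delta(S)$, and the residual becomes $\mathbf r-\tau(f(s)-f(j))$. Expanding the squares in Eq. 1, we see that $F_\lambda$ changes by

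$$
-\tau\big(U(s)-U(j)\big)+\frac{\tau^2}{2}\|f(s)-f(j)\|^2-\lambda\tau(\alpha_j-\alpha_s-\tau)\;\le\;-\tau M+2\tau^2 . \tag{7}
$$

This is negative for small $\tau$, contradicting the optimality of the refit. ∎

### A.3 Coverage under inexact refits

Only the last sentence of the proof uses optimality, so it extends to approximate solutions.

**Corollary A.1 (Inexact refits).** *For every $\lambda\ge0$, Proposition 1(ii) remains true if each refit returns some $\boldsymbol\alpha\in\Delta(S)$ with $F_\lambda(\boldsymbol\alpha)<\min_{\Delta(S)}F_\lambda+M^2/8$.*

*Proof.* In the transfer step, combine $U(u)-U(s)\le2\varepsilon$ with Eq. 5 at $v=s$ to obtain

$$
(1-\rho)\alpha_s\le\Delta_a+2\eta+2\varepsilon=\frac{1-\rho}{h-1}-M .
$$

Hence $\alpha_j-\alpha_s\ge M/(1-\rho)\ge M$, and we may take $\tau=M/4$. By Eq. 7, the objective falls by at least $M^2/8$, contrary to the assumed accuracy. ∎

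### A.4 The optimality certificate

Feng and Fan also use their KKT lemma to prove their Theorem B.2, a specialization of the Frank–Wolfe gap bound (Jaggi, 2013). That result is independent of coverage. We include the standard direct argument to show that it needs no multipliers either.

**Theorem A.2 (Optimality certificate).** *Let $\boldsymbol\alpha$ be an exact refit on a nonempty set $S$. With $\max\varnothing=-\infty$, put*

$$
\nu=\sum_{s\in S}\alpha_sU(s)-\lambda\|\boldsymbol\alpha\|^2,\qquad g_S=\max\Big\{0,\ \max_{m\in\mathcal C\setminus S}U(m)-\nu\Big\}.
$$

*Then $g_S$ equals the Frank–Wolfe gap $\max_{\boldsymbol\beta\in\Delta(\mathcal C)}\nabla F_\lambda(\boldsymbol\alpha)^\top(\boldsymbol\alpha-\boldsymbol\beta)$, and*

$$
0\le F_\lambda(\boldsymbol\alpha)-\min_{\Delta(\mathcal C)}F_\lambda\le g_S . \tag{8}
$$

*The weights $\boldsymbol\alpha$ are optimal over $\Delta(\mathcal C)$ exactly when $g_S=0$.*

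*Proof.* Put $w_m=U(m)-\lambda\alpha_m-\nu$. Then $\boldsymbol\alpha^\top\mathbf w=0$ and $\nabla F_\lambda(\boldsymbol\alpha)^\top(\boldsymbol\alpha-\boldsymbol\beta)=\boldsymbol\beta^\top\mathbf w$ for $\boldsymbol\beta\in\Delta(\mathcal C)$, so the gap is $\max_m w_m$. Expanding the squares in Eq. 1 gives

$$
F_\lambda\big(\boldsymbol\alpha+\tau(\boldsymbol\beta-\boldsymbol\alpha)\big)=F_\lambda(\boldsymbol\alpha)-\tau\,\boldsymbol\beta^\top\mathbf w+c_{\boldsymbol\beta}\tau^2,\qquad c_{\boldsymbol\beta}\ge0 . \tag{9}
$$

If $w_m>0$, a small step toward the vertex $m$ lowers the objective. Hence $w_m\le0$ on $S$, and $\boldsymbol\alpha^\top\mathbf w=0$ forces $\max_{m\in S}w_m=0$. Outside $S$ we have $w_m=U(m)-\nu$, so the gap equals $g_S$.

Taking $\tau=1$ in Eq. 9 gives $F_\lambda(\boldsymbol\beta)\ge F_\lambda(\boldsymbol\alpha)-g_S$ for all $\boldsymbol\beta\in\Delta(\mathcal C)$. This proves Eq. 8 and shows that $\boldsymbol\alpha$ is optimal when $g_S=0$. When $g_S>0$, some $w_m$ is positive, and the small step above shows that $\boldsymbol\alpha$ is not optimal. ∎
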